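# Finite-Horizon Broadcast with Point-to-Multipoint Transmissions Is NEXP-Complete for Binary Packet Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to broadcast a batch of identical-size packets, without coding, over a network with point-to-multipoint links. Sinha and Modiano showed that deciding whether a deadline can be met is NP-complete, with the schedule serving as the certificate. We ask what happens when the number of packets and the deadline are written in binary, so that a schedule is too long to be listed. We prove that the problem becomes NEXP-complete, and hence lies outside NP unconditionally. Hardness holds for acyclic networks without interference, in which in-degrees are at most three, the source has capacity three, and all other nodes have capacity one. It persists if the deadline may be missed by $n^{1-\epsilon}$ slots, where $n$ is the number of nodes and $\epsilon>0$ is fixed. With source capacity two, the same problem is PSPACE-hard. In contrast, without interference, a tolerance of $n^2$ slots brings the problem back into NP.

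**Keywords:** Broadcasting, Scheduling, High Multiplicity, Computational Complexity

## 1 Introduction and Related Work

Distributing a large file to every node of a wireless network means broadcasting many interchangeable packets. In the point-to-multipoint model, one transmission reaches all out-neighbors of the sender, and the nodes that forward a given packet form a connected dominating set. The long-run rate is well understood. Without interference, it is governed by fractional packings of connected dominating sets [2]. Sinha and Modiano [1] gave a dynamic policy that attains the optimal rate under general interference constraints.

The same authors introduced the finite-horizon problem **Wireless Broadcast**: can $M$ packets be delivered to all nodes within $T$ slots? They proved it NP-hard already for $M=T=2$, and placed it in NP by taking the schedule as the certificate. That argument is valid when the packets are listed individually. A file, however, is naturally specified by its size, which takes only $\log M$ bits. This raises the following question.

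> *Does the fastest way to broadcast a large batch always have a short description?*

One might expect an optimal schedule to fill a pipeline, repeat a few routes many times, and then drain. We show that this expectation fails in very restricted networks. Feasibility has no polynomial-size certificates that can be checked in polynomial time. Moreover, unless PSPACE = NEXP, near-optimal schedules cannot always be generated with polynomial memory.

Scheduling problems with job counts in binary are called *high-multiplicity* problems [4], and their membership in NP is a recognized difficulty [5]. For job shops, rounding a fluid schedule gives an additive error independent of the job counts [6]. Hardness beyond NP is known for infinite-horizon problems, including periodic optimization [7], pinwheel scheduling [8], and the control of closed queueing networks [9]. For broadcast with edge capacities, the approximability of the completion time was recently studied in [3]. For Wireless Broadcast, we know of no earlier lower bound beyond NP-hardness.

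The absence of coding is essential. With coding over a large field and no interference, the multicast theorem [10] reduces the question to one maximum flow over time per receiver. This is solvable in polynomial time even for a binary horizon [11].

Our contributions are the following.

- We prove that Wireless Broadcast with binary $M$ and $T$ is NEXP-complete. Hardness holds under all four restrictions considered in [1]: no interference, acyclic topology, two capacity values, and in-degree at most three.
- We show that hardness survives an additive tolerance of $n^{1-\epsilon}$ slots. For networks without interference, a tolerance of $n^2$ slots makes the problem NP-complete.
- We introduce a chain of unit-capacity relays that forces consecutive packets to obey any prescribed Boolean circuit. The constraint is enforced by the deadline alone, since no node inspects a packet.

Section 2 gives the model and Section 3 states the hardness results. Section 4 constructs the chain, and Section 5 uses it to prove the main theorem. Section 6 treats the larger tolerance, and Section 7 concludes. The remaining proofs are in the Appendix.

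## 2 System Model and Problem Formulation

### 2.1 Network Model

We use the model of [1]. The network is a directed graph $\mathcal G(V,E)$ with $n$ nodes, all reachable from a source $\mathtt r$. Node $i$ has a positive integer capacity $c_i$. Initially the source holds $M$ distinct packets, and the other nodes hold none.

### 2.2 Transmission Model

In each slot $t=1,2,\ldots$, node $i$ may transmit up to $c_i$ of the packets that it holds at the start of the slot. All its out-neighbors hold these packets from the end of the slot onwards. Packets are neither split nor combined.

In general, the transmitting nodes must form an independent set of a given conflict graph. The network is *non-interfering* if that graph has no edges.

> **Definition (Unit-Relay DAG).** A *unit-relay DAG* is a non-interfering acyclic network in which every in-degree is at most $3$ and every node other than the source has capacity $1$.

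### 2.3 The Finite-Horizon Problem

Let $T^*$ be the least number of slots after which every node can hold all $M$ packets. The problem **Wireless Broadcast with tolerance $\gamma$** is as follows.

- **INSTANCE:** A network, and integers $M$ and $T$ written in binary.
- **QUESTION:** Answer Yes if $T^*\le T$, and No if $T^*>T+\gamma(n)$. Either answer is allowed otherwise.

The exact problem is the case $\gamma=0$. The network is always given explicitly. All reductions are polynomial-time many-one reductions.

Fix a polynomial $p$. A schedule is *$p$-succinct* if it is printed by a deterministic program whose length and working memory are at most $p(|I|)$ bits, where $|I|$ is the encoding length of the network and $M$. The running time is unrestricted. This notion covers schedules given by small circuits, and policies driven by polynomially many packet counters, even if they solve NP-hard problems in every slot.

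## 3 Hardness Results

If the source of a unit-relay DAG has capacity $1$, flooding is optimal: $T^*$ equals $M-1$ plus the largest distance from the source. Any larger source capacity changes the picture.

> **Theorem 1.** Fix $\epsilon\in(0,1)$ and an integer $c\ge3$. Wireless Broadcast with tolerance $n^{1-\epsilon}$ is NEXP-hard on unit-relay DAGs with source capacity $c$. The exact problem is NEXP-complete, both on these networks and in general.

> **Theorem 2.** Fix $\epsilon\in(0,1)$. Wireless Broadcast with tolerance $n^{1-\epsilon}$ is PSPACE-hard on unit-relay DAGs with source capacity $2$.

The class of networks in Theorem 2 contains the NP-hardness gadget of [1]. Theorem 1 is proved in Section 5, and Theorem 2 in Appendix A.4.

> **Corollary 3.** With $M$ and $T$ in binary, exact Wireless Broadcast is not in NP. Furthermore, unless PSPACE = NEXP, the following holds for every polynomial $p$ and every $\epsilon\in(0,1)$. For some unit-relay DAG with source capacity $3$ and some $M$, no $p$-succinct schedule finishes within $T^*+n^{1-\epsilon}$ slots.

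*Proof.* The first claim follows from Theorem 1, since NP $\ne$ NEXP by the nondeterministic time hierarchy theorem [12].

For the second, suppose that such schedules always exist. By decreasing $\epsilon$, we may assume that it is rational. In polynomial space, enumerate all programs within the length and memory bounds. Test whether each prints a valid schedule that finishes within $T+n^{1-\epsilon}$ slots, rerunning it whenever an earlier part of its output is needed. This solves the problem of Theorem 1 in PSPACE. ∎

## 4 A Chain That Checks Consecutive Packets

We send two packets per slot through a long sequence of two-node cuts. At each cut, a packet records one bit, namely which of the two nodes forwards it. Two packets that cross a cut together must record opposite bits. By delaying one of them for a slot, we make it travel with a packet of the next round. This carries information from each round to the next.

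### 4.1 Pairs, Links and Checkers

A *pair* $P$ consists of two unit-capacity nodes $P^0$ and $P^1$. We also regard $P$ as a Boolean variable. A packet $f$ is *clean* if, in every pair of the network, exactly one node ever transmits it. We then write $P(f)=b$ if that node is $P^b$.

We use three building blocks. All their nodes have capacity one.

- A *straight link* $P\to P'$ consists of all four edges from $P$ to $P'$.
- A *skew link* $P\Rightarrow P'$ has an extra delay node $\delta$. The in-neighbors of $\delta$ are $P^0$ and $P^1$. The in-neighbors of each node of $P'$ are $P^1$ and $\delta$.
- A *checker* for a clause with at most three literals is a node without out-neighbors. It has the in-neighbor $P^1$ for each literal $P$, and $P^0$ for each literal $\neg P$.

A clean packet reaches a checker exactly when its bits satisfy the clause.

### 4.2 Construction of the Chain

Let $R(z,y)$ be a Boolean circuit on two $m$-bit strings, which we call *records*. The next lemma is the standard reduction to not-all-equal satisfiability. Its proof is in Appendix A.1.

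> **Lemma 4.** One can construct in polynomial time a 3-CNF formula $\Phi(X,Z,Y,W)$, where $X$ is a single variable and $Z,Y,W$ are vectors, with two properties:
>
> 1. The complement of a satisfying assignment is satisfying.
> 2. $\Phi(1,z,y,W)$ is satisfiable in $W$ if and only if $R(z,y)=1$.

A *stage* is the following sequence of pairs:

$$
Z_1\to\cdots\to Z_m\to Y_1\to\cdots\to Y_m\to W_1\to\cdots\to W_{|W|}\to X\Rightarrow U_1\to\cdots\to U_m\to X'\Rightarrow O .
$$

It has a checker for each clause of $\Phi$. It also has checkers for the conditions

$$
X=1\ \text{ implies }\ U=Z,\qquad\quad X=0\ \text{ implies }\ U=Y. \tag{1}
$$

These take four three-literal clauses per coordinate.

A *chain for $R$* consists of $k\ge2$ copies of the stage, joined in series by straight links. Denote its pairs by $P_1,\ldots,P_L$. The source is the only in-neighbor of the nodes of $P_1$. A final checker has the in-neighbors $P_L^0$ and $P_L^1$. The result is a unit-relay DAG.

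Put $a_1=2$. Let $a_{i+1}=a_i+2$ if the link out of $P_i$ is straight, and $a_{i+1}=a_i+3$ if it is skew. Each stage has two skew links, so $a_L$ is even. Also $a_L\le3L$. For a positive integer $N$, set

$$
M=2N,\qquad T=N+a_L/2. \tag{2}
$$

### 4.3 Schedules on the Chain

A sequence of records that obeys $R$ gives a schedule that meets the deadline. Below, a bar denotes bitwise complement.

> **Lemma 5.** Let $y_0,\ldots,y_N$ be records with $R(y_{h-1},y_h)=1$ for $1\le h\le N$. Name the packets $f_1,g_1,\ldots,f_N,g_N$, and suppose that the source transmits $f_h$ and $g_h$ by slot $h$. Then all nodes of the chain can receive all packets by slot $T$, with each packet transmitted by exactly one node of each pair. In every stage,
> $$X(f_h)=1,\quad Y(f_h)=y_h,\qquad X(g_h)=0,\quad Y(g_h)=\overline{y_h}.$$

Conversely, a schedule that nearly meets the deadline must obey $R$ in most stages, over long stretches of time.

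> **Lemma 6.** Consider a network consisting of a source of any capacity, one or two chains with the same $k$ and $L$, and any additional checkers. Let $1\le s\le k$, and suppose that a schedule broadcasts the $2N$ packets within $T+s$ slots.
>
> Then each chain has at most $16L^3$ disjoint intervals of slots, called *runs*, which lie in $[1,N]$ and cover all but at most $48L^4$ of its slots. Each run has at most $2s$ *exceptional* stages. For every run $I$ and every stage that is not exceptional for $I$:
>
> 1. In each slot $t\in I$, the node $X^1$ transmits a clean packet $f_t$ that the pair $X$ has not transmitted before.
> 2. $R(Z(f_t),Y(f_t))=1$ for all $t\in I$.
> 3. $Z(f_{t+1})=Y(f_t)$ whenever $t,t+1\in I$.

The proofs are in Appendices A.2 and A.3.

*Discussion of the Result.* A stage can evade $R$ by holding a spare packet and using it to reorder the stream. Each spare packet delays everything downstream by half a slot. This delay cannot be recovered, because every pair must already work at its full rate. A tolerance of $s$ slots therefore lets only $2s$ stages evade $R$ at the same time.

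## 5 Proof of the Main Theorem

A single chain compares each record only with its predecessor. We obtain more power from two chains that process the same packets in different orders. Each chain will play one prover in a two-prover game. Checking consistency through a sorted copy of a list is a classical device; see, for example, [13].

We use the following form of MIP = NEXP, due to Feige and Lovász [14]. It also follows from [15] and parallel repetition [16].

> **Theorem (Two-Prover Games).** For every language in NEXP there is a polynomial $d=d(\nu)\ge\nu$ with the following property. An input $\xi$ of length $\nu$ determines question maps $Q_1,Q_2:\{0,1\}^d\to\{0,1\}^d$ and a predicate $\mathrm{Acc}(\rho,\alpha_1,\alpha_2)$ on three $d$-bit strings, all computable in polynomial time given $\xi$. For strategies $A_1,A_2:\{0,1\}^d\to\{0,1\}^d$, consider the fraction of $\rho$ satisfying
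> $$\mathrm{Acc}\big(\rho,A_1(Q_1(\rho)),A_2(Q_2(\rho))\big).$$
> If $\xi$ is in the language, this fraction equals $1$ for some strategies. Otherwise it is at most $2^{-\nu}$ for all strategies.

### 5.1 The Network

Let $K=2^d$ and $N=K^2$. A record is a tuple $y=(e,\rho,\alpha_1,\alpha_2)$. The *epoch* $e$ is a $(d+1)$-bit integer, and the other fields have $d$ bits each. For $\sigma\in\{1,2\}$, define

$$
\mathrm{key}_\sigma(y)=\begin{cases}(e,\,Q_\sigma(\rho),\,\rho)&\text{if } e\ge3,\\ (e,\,0^d,\,\rho)&\text{if } e\le2.\end{cases}
$$

Let $R_\sigma(z,y)=1$ exactly when the following three conditions hold.

- **(a)** The epoch of $y$ lies in $[1,K]$, and $\mathrm{key}_\sigma(z)<\mathrm{key}_\sigma(y)$ lexicographically.
- **(b)** If the two keys agree in their first two components, then $z$ and $y$ have the same $\alpha_\sigma$.
- **(c)** If the epoch of $y$ is at least $3$, then the fields of $y$ satisfy $\mathrm{Acc}$.

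Epochs $1$ and $2$ are a warm-up, during which the source gets ahead of the chains.

For an integer $s$ chosen below, let $k=32s$. Attach to the source a chain for $R_1$ and a chain for $R_2$. Pad $W$ with unused variables so that both chains have the same length $L$. For each $j\le k$, add *cross checkers* stating that $X$ and $Y$ take the same values in stage $j$ of the two chains. These are two-literal clauses, so the network is a unit-relay DAG. Take $M$ and $T$ from (2).

We have $n\le sw$ for an integer $w$ that is polynomial in $\nu$ and independent of $s$. Choose $s=w^{\lceil1/\epsilon\rceil}$. Then $n\le s^{1+\epsilon}$, and so $n^{1-\epsilon}\le s$. The construction takes polynomial time. In particular, $L$ is polynomial in $\nu$, whereas $K\ge2^\nu$. We may assume that $\nu$ is large, since finitely many inputs can be handled directly.

### 5.2 From Strategies to a Schedule

Suppose that $A_1,A_2$ are accepted for every $\rho$. Create one record for each $(e,\rho)$ with $1\le e\le K$. Its answers are $\alpha_\sigma=A_\sigma(Q_\sigma(\rho))$ if $e\ge3$, and zero otherwise. Assign two packets, an $f$ and a $g$, to each of these $N$ records.

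Chain $\sigma$ takes the records in increasing order of $\mathrm{key}_\sigma$, preceded by the all-zero record $y_0$. Consecutive records then satisfy $R_\sigma$.

The source transmits three packets per slot, in the order of chain 1. The packets of the record of rank $h$ in chain 1 are thus sent by slot $\lceil2h/3\rceil\le h$. A warm-up record has the same rank in both chains. A record of epoch $e\ge3$ is sent by slot

$$\lceil 2eK/3\rceil\le(e-1)K,$$

and its rank in chain 2 exceeds $(e-1)K$.

Lemma 5 therefore applies to both chains. It gives each packet the same values of $X$ and $Y$ in both, so every packet also reaches the cross checkers. Hence $T^*\le T$.

### 5.3 From a Schedule to Strategies

Suppose that $T^*\le T+s$. Apply Lemma 6, and write $J=16L^3$.

*Choosing a stage.* There are at most $2N$ combinations of a chain and a slot in one of its runs. Each has at most $2s$ exceptional stages. Hence some index $j$ is exceptional for at most $4sN/k=N/8$ combinations.

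Let $F_\sigma$ be the set of packets $f_t$ of stage $j$ of chain $\sigma$, taken over the runs for which $j$ is not exceptional. Within one chain these packets are distinct, by part 1 of Lemma 6. Thus

$$|F_1|+|F_2|\ge 2N-96L^4-N/8 .$$

*Packets checked by both chains.* Every packet of $F_1\cup F_2$ is clean. By the cross checkers, it has $X=1$ in stage $j$ of chain 1. All these packets are therefore transmitted by one unit-capacity node, which gives $|F_1\cup F_2|\le T+s\le N+3L$. Consequently,

$$|F_1\cap F_2|\ge 7N/8-99L^4 .$$

Each of these packets carries the same record $Y$ in stage $j$ of both chains.

By parts 2 and 3 of Lemma 6 and condition (a), keys increase strictly along each run under consideration. So no $(e,\rho)$ occurs twice in one run. At most $2KJ$ packets of $F_1$ therefore have a warm-up epoch. For large $\nu$, at least $N/2$ packets of $F_1\cap F_2$ have an epoch in $[3,K]$.

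*Reading off the strategies.* Classify these packets by their run in chain 1, their run in chain 2, and their epoch. Some class has at least

$$\frac{N}{2J^2K}=\frac{K}{2J^2}$$

members. Their strings $\rho$ are distinct, and their records satisfy $\mathrm{Acc}$ by (c).

Along the chosen run of chain $\sigma$, the records with a given value of $(e,Q_\sigma(\rho))$ are consecutive. By (b), they share the same $\alpha_\sigma$. Within the class, $\alpha_\sigma$ is therefore a function of $Q_\sigma(\rho)$. Extend this function arbitrarily to a strategy $A_\sigma$.

These strategies are accepted on a fraction at least $1/(2J^2)$ of all $\rho$. This exceeds $2^{-\nu}$ for large $\nu$, so $\xi$ is in the language. Thus inputs outside the language give $T^*>T+s\ge T+n^{1-\epsilon}$, which proves hardness.

### 5.4 Membership in NEXP

In any network, no node needs to transmit a packet twice, and slots without transmissions can be deleted. Some optimal schedule therefore has at most $nM$ transmissions and at most $nM$ slots. It can be guessed and verified in time polynomial in $M$ and the input length. This completes the proof of Theorem 1. ∎

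For unary $M$, this last argument gives the membership in NP stated in [1].

## 6 Schedules with a Quadratic Tolerance

Call a set $D\ni\mathtt r$ a *route* if all its nodes are reachable from $\mathtt r$ inside $D$, and every node other than $\mathtt r$ has an in-neighbor in $D$. For a non-interfering network, let

$$
\lambda^*=\max\Big\{\sum_D x_D\ :\ x\ge0,\ \ \sum_{D\ni i}x_D\le c_i\ \text{ for all } i\in V\Big\}. \tag{3}
$$

> **Theorem 7.** Every non-interfering network with $n\ge2$ nodes satisfies
> $$M/\lambda^*\le T^*\le M/\lambda^*+n^2 .$$
> The upper bound is met by a $p$-succinct schedule, for a fixed polynomial $p$. On non-interfering networks, Wireless Broadcast with tolerance $n^2$ is NP-complete as a promise problem.

The proof, in Appendix A.5, is a routine fluid rounding in the spirit of [6]. We include it to locate the difficulty. A few repeated routes always come within $n^2$ slots of the optimum, however large the batch. All the hardness beyond NP lies in those last slots.

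## 7 Conclusion

When the batch size is written in binary, finite-horizon broadcast with point-to-multipoint links is NEXP-complete. Neither interference, nor cycles, nor large capacities are needed. A tight deadline lets a chain of relays check consecutive packets, and a slightly faster source lets two chains check the same packets in different orders.

Three questions remain open. We do not know where, between tolerances $n^{1-\epsilon}$ and $n^2$, the complexity falls to NP. For unit-relay DAGs with source capacity two, the problem is PSPACE-hard and in NEXP, but its exact class is undetermined. Finally, our networks are directed, and it would be interesting to treat bidirectional links under primary interference.

## Appendix

### A.1 Proof of Lemma 4

Introduce a variable for each gate of $R$, and express $R(Z,Y)=1$ by clauses with three literals each, allowing repetitions. Write $\mathrm{NAE}$ for the constraint that three literals are not all equal. It is a conjunction of two clauses, and it is invariant under complementing all variables.

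Replace each clause $l_1\vee l_2\vee l_3$ by

$$\mathrm{NAE}(l_1,l_2,v)\ \wedge\ \mathrm{NAE}(\neg v,l_3,\neg X),$$

where $v$ is a new variable. This gives property 1.

Now let $X=1$. If all three literals are false, the first constraint forces $v=1$, and the second then fails. If $l_3$ is true, both constraints hold with $v=\neg l_1$. If $l_1$ or $l_2$ is true, both hold with $v=0$. This gives property 2, with $W$ consisting of the gate variables and the new variables. ∎

### A.2 Proof of Lemma 5

*Bits.* In every stage, give $f_h$ the values

$$X=1,\quad Z=y_{h-1},\quad Y=y_h,\quad U=y_{h-1},\quad X'=0,\quad O=1,$$

and values of $W$ that satisfy $\Phi$. Give $g_h$ the complementary values, except that $U(g_h)=\overline{y_h}$. Both packets satisfy $\Phi$, by Lemma 4, and both satisfy (1).

*Times.* The pair $P_i$ transmits $f_h$ in slot $h+\lfloor a_i/2\rfloor$ and $g_h$ in slot $h+\lceil a_i/2\rceil$. Each packet is sent by the node that its bit selects. The delay node of a skew link out of $P$ repeats each packet of $P^0$ in the following slot.

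*Capacities.* If $a_i$ is even, the packets sharing a slot are $f_h$ and $g_h$, and they have opposite bits. If $a_i$ is odd, then $P_i$ is one of $U_1,\ldots,U_m,X'$, and the packets sharing a slot are $f_{h+1}$ and $g_h$. These have $U$-values $y_h$ and $\overline{y_h}$, and $X'$-values $0$ and $1$. So no node sends two packets in one slot.

*Availability.* The pair $P_1$ sends $f_h$ and $g_h$ in slot $h+1$, after the source has sent them. Across a straight link, each packet is needed one slot later. Across a skew link out of $P$, the packet sent by $P^1$ is needed one slot later, and it arrives directly. The packet sent by $P^0$ is needed two slots later, and it arrives through the delay node.

Every node of a pair, every delay node and every checker thus receives every packet. The last transmission occurs in slot $N+a_L/2=T$. ∎

### A.3 Proof of Lemma 6

We consider only the first $T+s$ slots of the schedule.

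**Step 1: Few packets are not clean.** Each pair separates the source from the final checker of its chain, so it transmits all $2N$ packets. It makes at most

$$2(T+s)=2N+a_L+2s\le2N+5L$$

transmissions. Hence at most $5L$ packets are sent by both of its nodes. The network has at most $2L$ pairs, so at most $10L^2$ packets are not clean.

**Step 2: Lags.** Fix a chain. Let $S_i(t)$ be the set of packets transmitted by $P_i$ up to and including slot $t$. Define the *lag*

$$\ell_i(t)=2t-a_i-|S_i(t)| .$$

It is an integer and is nondecreasing in $t$. We have $\ell_i(t)=\ell_i(t-1)$ exactly when $P_i$ transmits, in slot $t$, two distinct packets that it has not transmitted before.

A node can send only what it has received. Therefore

$$
\begin{aligned}
S_{i+1}(t)&\subseteq S_i(t-1) &&\text{across a straight link},\\
S_{i+1}(t)&\subseteq S_i(t-2)\cup\{\text{the packet, if any, sent by }P_i^1\text{ in slot }t-1\} &&\text{across a skew link}.
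\end{aligned}\tag{4}
$$

The first inclusion gives $\ell_{i+1}(t)\ge\ell_i(t-1)$, and the second gives $\ell_{i+1}(t)\ge\ell_i(t-2)$. In both cases,

$$\ell_{i+1}(t)\ge\ell_i(t-2). \tag{5}$$

The pair $P_1$ holds nothing during slot $1$, so $\ell_1(t)\ge0$ for $t\ge1$. Also $\ell_L(T+s)=2s$. Iterating (5) in both directions along the chain yields

$$0\le\ell_i(t)\le2s\qquad\text{for all } i \text{ and all } 2L\le t\le N-2L. \tag{6}$$

**Step 3: Runs.** Call a slot $t$ *regular* if $2L<t\le N-2L$ and, in slot $t$, every pair of the chain transmits two distinct clean packets that it has not transmitted before.

By (6), the lag of a given pair increases in at most $2s$ slots of this range. By Step 1, the pair transmits an unclean packet for the first time in at most $10L^2$ slots. The number of irregular slots in $[1,N]$ is therefore at most

$$4L+L(2s+10L^2)\le16L^3 .$$

Call $t$ *calm* if all slots in $[t-L,t+L]$ are regular. Define the runs to be the maximal intervals of calm slots. At most $(2L+1)\cdot16L^3\le48L^4$ slots of $[1,N]$ are not calm. A run starting at $t$ is preceded by the irregular slot $t-L-1\in[1,N]$, so there are at most $16L^3$ runs.

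**Step 4: Exceptional stages.** Fix a run $I$. Each lag has a constant value $\ell_i$ on all slots within distance $L$ of $I$. By (5) and (6),

$$0\le\ell_1\le\ell_2\le\cdots\le\ell_L\le2s .$$

Declare a stage exceptional if its pairs do not all have the same lag. There are at most $2s$ such stages.

**Step 5: The other stages.** Fix a stage that is not exceptional. In a regular slot $t$, let $f_t$ and $g_t$ be the packets sent by its nodes $X^1$ and $X^0$. Part 1 of the lemma holds by regularity. The packet $f_t$ is clean, has $X=1$, and reaches all checkers of $\Phi$. Part 2 follows from Lemma 4.

For part 3, let $t,t+1\in I$, and let $\tau$ be within distance $L-2$ of $t$. Across each link inside the stage, the lags agree. The two sides of (4) at time $\tau$ therefore have the same cardinality, so the inclusions are equalities. A stage has at most $L/2\le L-6$ pairs, so all slots used below lie in this range.

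Across a straight link, the equality $S_{i+1}(\tau)=S_i(\tau-1)$ at consecutive times shows that $P_{i+1}$ sends the two packets that $P_i$ sent one slot earlier. Tracing backwards from $X$, we find that $f_t$ and $g_t$ were sent in a common slot by each of $Y_1,\ldots,Y_m$. They are clean and the nodes have unit capacity, so

$$Y(g_t)=\overline{Y(f_t)}. \tag{7}$$

Across the skew link out of $X$, the equality reads $S_{U_1}(\tau)=S_X(\tau-2)\cup\{f_{\tau-1}\}$. Comparing $\tau=t+2$ with $\tau=t+1$ shows that $U_1$ sends $g_t$ and $f_{t+1}$ in slot $t+2$. These two packets then cross each of $U_2,\ldots,U_m$ together, so

$$U(f_{t+1})=\overline{U(g_t)}. \tag{8}$$

Finally, both packets satisfy (1), with $X(f_{t+1})=1$ and $X(g_t)=0$. Combining this with (7) and (8),

$$Z(f_{t+1})=U(f_{t+1})=\overline{U(g_t)}=\overline{Y(g_t)}=Y(f_t).\qquad∎$$

### A.4 Proof of Theorem 2

Fix a deterministic polynomial-space machine that halts on all inputs, and an input of length $\nu$. Choose a polynomial $d\ge\nu$ such that configurations have $d$ bits and the machine halts within $K-1$ steps, where $K=2^d$. Let each halting configuration be its own successor.

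A record is a counter $u\in\{0,\ldots,K-1\}$ together with a configuration $\kappa$. Let $R((u,\kappa),(u',\kappa'))=1$ in exactly two cases:

- $u<K-1$, $u'=u+1$, and $\kappa'$ is the successor of $\kappa$;
- $u=K-1$, $\kappa$ is accepting, $u'=0$, and $\kappa'$ is the initial configuration.

Attach one chain for $R$, with $k=32s$ stages, to a source of capacity $2$. Take $N=K^2$, and choose $s\ge n^{1-\epsilon}$ as in Section 5.1.

If the machine accepts, repeating its computation gives an infinite sequence of records obeying $R$. The source sends $f_h$ and $g_h$ in slot $h$, and Lemma 5 gives $T^*\le T$.

Conversely, suppose that $T^*\le T+s$. By Lemma 6, some run has at least $(N-48L^4)/(16L^3)$ slots. This is at least $2K+1$ for large $\nu$. Since $k>2s$, some stage is not exceptional for this run. It supplies $2K+1$ consecutive records obeying $R$.

One of the records in positions $2,\ldots,K+1$ has counter $0$, and so carries the initial configuration. The next $K-1$ transitions follow the computation of the machine. The transition after them requires an accepting configuration. Hence the machine accepts. ∎

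### A.5 Proof of Theorem 7

*Lower bound.* In any complete schedule, the nodes that transmit a given packet form a route. Take an optimal schedule, and let $x_D$ be the number of packets using $D$, divided by $T^*$. This is feasible for (3) and has value $M/T^*$.

*Upper bound.* Take a basic optimal solution of (3). It uses at most $n$ routes, and its rates have polynomial bit length. Let $\Theta=M/\lambda^*$. Assign at most $\lceil x_D\Theta\rceil$ packets to each route $D$, for a total of $M$, and number them $h=0,1,\ldots$ within each route. Then $h/x_D<\Theta$.

For $i\in D$, let $\mathrm{dist}_D(i)\le n-1$ be the distance from the source to $i$ inside $D$. Declare packet $h$ of route $D$ *due* at $i$ in slot

$$\lfloor h/x_D\rfloor+1+n\cdot\mathrm{dist}_D(i).$$

Each node transmits its due packets in first-come first-served order, at full capacity.

In any $\Delta$ consecutive slots, at most $\sum_{D\ni i}\lceil x_D\Delta\rceil\le c_i\Delta+n-1$ packets become due at $i$. Hence at most $n-1$ due packets are waiting at the end of any slot. A packet due in slot $t$ is thus sent by slot $t+n-1$, before it becomes due at the next distance. The schedule is therefore valid, and it ends by slot $\Theta+n^2$. It can be generated from the routes and rates with one counter per node and route, so it is succinct.

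*Membership in NP.* The certificate is a feasible solution of (3) with at most $n$ routes and value at least $M/T$. If $T^*\le T$, the lower bound shows that a certificate exists. If a certificate exists, the upper bound gives $T^*\le T+n^2$.

*NP-hardness.* We adapt the gadget of [1]. Take an instance of not-all-equal 3-SAT [17] with $v$ variables. Create a pair for each variable, fed directly by a source of capacity $2$. Add checkers for the two clauses of each constraint, and a checker for $P\vee\neg P$ for each pair $P$. Set $N=v(n^2+2)$, $M=2N$ and $T=N+1$.

If the instance is satisfiable, a satisfying assignment and its complement carry two packets per slot, so $T^*\le T$. Otherwise no packet can be clean, and each needs at least $v+1$ transmissions from the $2v$ nodes of the pairs. Then $T^*\ge N+N/v>T+n^2$. ∎
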